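\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\ball}{\mathsf{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Rinf}[1]{\mathrm{R}_\infty(#1\,|\,\nu)}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}

\title{On the Max-Divergence of Langevin Monte Carlo:\\ A Phase Transition at Tail Growth $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether unadjusted Langevin Monte Carlo (LMC) can output a sample whose density is at most $1+\eps$ times the target $\nu=e^{-f}$ at every point of $\R^d$, that is, whether it converges in max-divergence. For potentials with tails like $|x|^\alpha$, $\alpha\in[1,2)$, and $\beta$-H\"older gradient, the answer changes at $\alpha=4/3$, and heavier tails are the favorable case. For $\alpha<4/3$, $\tO(\eps^{-2/(1+\beta)})$ steps suffice, with a prefactor polynomial in the dimension, the Poincar\'e constant and the warmness of the start. This exponent is optimal for constant step sizes. For $\alpha=4/3$, polynomially many steps in $1/\eps$ suffice. For $\alpha>4/3$, there are a smooth convex potential and Gaussian starts from which LMC removes only a vanishing fraction of the initial divergence, however long it runs and however small its steps are.

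The transition is already present in the Langevin diffusion, whose max-divergence we show to decay like $\exp(-ct^{(4-3\alpha)/(2-\alpha)})$ below the threshold, with a sharp exponent. The main tool is an inequality for the logarithmic time derivative of the flow that requires no curvature. We also show that discarding outputs outside a ball restores the rate $\tO(\eps^{-2/(1+\beta)})$ for every $\alpha<2$, without a warm start.
\end{abstract}

\section{Introduction}
Let $\nu=e^{-f}$ be a probability density on $\R^d$. It is invariant for the Langevin diffusion
\begin{equation}\label{eq:sde}
dZ_t=-\nabla f(Z_t)\,dt+\sqrt2\,dB_t,
\end{equation}
and Langevin Monte Carlo approximates this process by the iteration
\begin{equation}\label{eq:lmc}
x_{k+1}=x_k-\eta\nabla f(x_k)+\sqrt{2\eta}\,W_k,
\end{equation}
with independent standard Gaussian vectors $W_k$. Write $\pi_t$ and $\rho_k$ for the laws of $Z_t$ and $x_k$, with $\pi_0=\rho_0$.

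Erdogdu and Hosseinzadeh \cite{EH} studied potentials that grow like $|x|^\alpha$, $\alpha\in[1,2]$, and have a $\beta$-H\"older gradient. They reached accuracy $\eps$ in KL-divergence in $\mathrm{poly}(d)\,\tO(\eps^{-1/\beta})$ steps, so the tail exponent does not enter their dependence on $\eps$. The same is now known for every R\'enyi divergence of finite order \cite{CELSZ}. We ask for which $\alpha$ it remains true at order infinity:
\[
\Rinf{\rho}=\log\operatorname*{ess\,sup}_x\frac{\rho(x)}{\nu(x)}.
\]
The bound $\Rinf{\rho}\le\eps$ says that no event, however rare, is more than $e^\eps$ times as likely under $\rho$ as under $\nu$. It transfers every tail bound from the target to the sample, and it is the usual definition of a warm start.

The Gaussian case is discouraging. If $\nu=\mathcal N(0,1)$ and $\rho_0=\mathcal N(z,\frac12)$, then
\[
\Rinf{\pi_t}=z^2-\tfrac12\log(1-\tfrac12e^{-2t})\longrightarrow z^2.
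\]
Reversibility explains the failure. It gives
\begin{equation}\label{eq:rev}
\frac{\pi_t(y)}{\nu(y)}=\E_y\Big[\frac{\rho_0}{\nu}(Z_t)\Big],
\end{equation}
and for every $t$ there is a distant $y$ from which the diffusion passes near $z$ at time $t$. The peak of the density ratio moves off to infinity and keeps its height.

This obstruction needs the arrival time to be predictable. Heuristically, the trip from distance $R$ takes time $R^{2-\alpha}$, and its variance is of order
\[
\int_1^R\frac{dr}{f'(r)^3}\asymp\int_1^R r^{3-3\alpha}\,dr .
\]
For a trip of duration $t$, this is comparable to
\begin{equation}\label{eq:Sigma}
\Sigma(t):=\int_0^t(1+s)^{-\frac{2\alpha-2}{2-\alpha}}ds\;\asymp\;
\begin{cases}
t^{\frac{4-3\alpha}{2-\alpha}},&\alpha<4/3,\\
\log t,&\alpha=4/3,\\
1,&\alpha>4/3,
\end{cases}\qquad t\to\infty .
\end{equation}
We prove that $\Sigma$ governs convergence in max-divergence.
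\begin{itemize}
\item The diffusion satisfies $\Rinf{\pi_t}\le\exp(C-\Sigma(t)/C)$ in every dimension, without convexity. On the line, a lower bound of the same form holds for every potential in our class.
\item For $\alpha<4/3$, LMC reaches max-divergence $\eps$ in $\tO(\eps^{-2/(1+\beta)})$ steps, and no constant step size gives a better exponent. For $\alpha=4/3$ it still converges polynomially.
\item For $\alpha>4/3$, LMC can fail for all step size schedules with values in $(0,\frac12]$. For every $\alpha\in(1,2)$, running it indefinitely at a fixed step size can send the max-divergence to infinity.
\item For all $\alpha\in[1,2)$, LMC from a cold start has relative error $\eps$ on a ball carrying almost all of the mass after $\mathrm{poly}(d)\,\tO(\eps^{-2/(1+\beta)})$ steps. Rejecting outputs outside the ball gives a max-divergence guarantee.
\end{itemize}

After reviewing earlier work in Section~\ref{sec:related}, we state the phase transition in Section~\ref{sec:main}. Section~\ref{sec:further} treats sharpness and cold starts, and Section~\ref{sec:examples} gives examples. Sections~\ref{sec:score}--\ref{sec:cor} contain the proofs, and Section~\ref{sec:conclusion} lists open questions.

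\subsection{Notation}
We write $|x|$ for the Euclidean norm, $\jb{x}=(1+|x|^2)^{1/2}$, and $\ball_R$ for the centered ball of radius $R$. The generator $\gen=\Delta-\nabla f\cdot\nabla$ is self-adjoint in $L^2(\nu)$. Its semigroup $S_t$ has a continuous symmetric kernel $k_t(x,y)$ with respect to $\nu$. For a signed density $\mu$, we write $S_t^*\mu=\nu S_t(\mu/\nu)$ for its evolution under \eqref{eq:sde}, and $Q\mu$ for its evolution under one step of \eqref{eq:lmc}. The symbol $\tO$ hides logarithmic factors.

\section{Related Work}\label{sec:related}
The analysis in \cite{EH} rests on a moment-dependent log-Sobolev inequality in the style of Toscani and Villani \cite{TV}. R\'enyi divergences of finite order were treated in \cite{VW,GT,EHZ}, and for subquadratic, weakly smooth potentials in \cite{CELSZ}. These complexities grow with the order and give nothing at order infinity. Better dependence on $\eps$ in weaker metrics is known under higher smoothness \cite{MFWB}, and for smooth strongly convex potentials \cite{PW}.

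Max-divergence guarantees exist for other samplers. They work on a bounded domain, or truncate to one, and use post-processing \cite{MV} or uniform ergodicity \cite{KZ,KV}. For $f=|x|^\alpha$ with $\alpha>2$, the diffusion is ultracontractive \cite{KKR}, so its density ratio converges uniformly. For $\alpha\le2$ it is not uniformly ergodic, and Kook and Zhang \cite{KZ} point out that its convergence in $\mathrm R_\infty$ is known only in a few special cases. We know of no earlier max-divergence guarantee for \eqref{eq:lmc} on $\R^d$.

Three of our ingredients have precedents. Boundedness of hitting-time variances is the classical criterion for a transient one-dimensional diffusion to have a nontrivial tail $\sigma$-field \cite{FO,Ros}, and the heuristic above is its analogue for trips from infinity. Theorem~\ref{thm:score} is a real-variable relative of the $L^p$-analyticity of symmetric semigroups \cite{LP}, and it borrows the Gaussian weight of the integral maximum principle \cite{Gri}. Finally, the weak order $(1+\beta)/2$ of the Euler scheme with bounded drift is due to Bencheikh and Jourdain \cite{BJ} for $\beta=0$, and to Holland \cite{Hol} and Fitoussi and Menozzi \cite{FM} for H\"older drifts. Proposition~\ref{prop:disc} follows the Duhamel method of \cite{BJ,FM}. It measures the error relative to $\nu$ and keeps the constants polynomial in the dimension and the horizon.

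\subsection{Comparison}
Table~\ref{tab:comp} compares the dependence on $\eps$. A bound $\Rinf{\rho}\le\eps$ implies the same bound in total variation, in KL-divergence and in all R\'enyi divergences. Moreover, $2/(1+\beta)<1/\beta$ for $\beta<1$. We claim no improvement in the dimension: our polynomials are not optimized, while \cite{EH,CELSZ} give explicit exponents.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
\textsc{Work}&\textsc{Divergence}&\textsc{Dependence on $\eps$}&\textsc{Tail growth}\\
\midrule
\cite{EH}&KL; TV&$\eps^{-1/\beta}$; $\eps^{-2/\beta}$&$1\le\alpha\le2$\\
\cite{CELSZ}&R\'enyi, finite order&$\eps^{-1/\beta}$&$1\le\alpha\le2$\\
\midrule
Theorem~\ref{thm:main}&$\mathrm R_\infty$&$\eps^{-2/(1+\beta)}$, optimal&$1\le\alpha<4/3$\\
Theorem~\ref{thm:main}&$\mathrm R_\infty$&polynomial&$\alpha=4/3$\\
Theorem~\ref{thm:fail}&$\mathrm R_\infty$&no convergence&$4/3<\alpha<2$\\
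Corollary~\ref{cor:ball}, with rejection&$\mathrm R_\infty$; KL&$\eps^{-2/(1+\beta)}$; $\eps^{-1/(1+\beta)}$&$1\le\alpha<2$\\
\bottomrule
\end{tabular}
\caption{Number of LMC steps for $\beta$-H\"older gradients, up to logarithmic factors.}\label{tab:comp}
\end{table}

\section{Main Results}\label{sec:main}
The argument has three stages. Theorem~\ref{thm:score} and Proposition~\ref{prop:hazard} show that mass coming from far away arrives gradually. Theorem~\ref{thm:diff} deduces convergence of the diffusion. Proposition~\ref{prop:disc} transfers it to LMC.

\begin{assumption}[Poincar\'e inequality]\label{as:pi}
$\mathrm{Var}_\nu(v)\le C_{\rm P}\int|\nabla v|^2d\nu$ for all smooth $v$.
\end{assumption}
\begin{assumption}[Tail growth]\label{as:tail}
For some $\alpha\in[1,2)$ and $a,b,M>0$, and all $x$,
\[
x\cdot\nabla f(x)\ge a|x|^\alpha-b,\qquad|\nabla f(x)|\le M\jb{x}^{\alpha-1}.
\]
\end{assumption}
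\begin{assumption}[Smoothness]\label{as:hol}
For some $\beta\in(0,1]$, $|\nabla f(x)-\nabla f(y)|\le L|x-y|^\beta$ whenever $|x-y|\le1$.
\end{assumption}
\begin{assumption}[Initialization]\label{as:init}
For some $A\ge1$, $\rho_0(x)\le\exp(A-|x|^2/A)$ for all $x$.
\end{assumption}

The potentials of \cite{EH} lie within a constant $\xi$ of a convex function. By \cite{Bob,HS} they satisfy Assumption~\ref{as:pi} with $C_{\rm P}=\mathcal O(e^{4\xi}\int|x|^2d\nu)$. Our upper bounds use the first inequality of Assumption~\ref{as:tail} only with exponent $1$. They therefore apply, with $\alpha=1+\zeta$, to all potentials of \cite{EH} with gradient growth $\zeta<1$.

Every nondegenerate Gaussian satisfies Assumption~\ref{as:init}, and the \emph{warmness} $K=\sup\rho_0/\nu$ is then finite. Put
\[
\Lambda=2+d+C_{\rm P}+a^{-1}+b+M+L+A.
\]
The letter $m$ denotes exponents that depend only on $\alpha$. We write $C$ for constants in $[1,\Lambda^m]$, $C_K$ for constants in $[1,(\Lambda K)^m]$, and similarly $C_T$. They may change from line to line, and ``polynomial'' always has this meaning.

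The first result involves no property of $f$ beyond the symmetry of $\gen$.

\begin{theorem}[Logarithmic time derivative]\label{thm:score}
Let $V:\R^d\to[0,1]$ be measurable, and let $h_t=e^{t(\gen-V)}h_0$. Suppose that $h_0>0$ is in the domain of $\gen$, that $h_0$, $1/h_0$ and $\gen h_0$ are bounded, and that $\int h_0\,d\nu\le1$. Suppose also that $h_t(x)\le\exp(D\jb{x}^\alpha)$ for all $t,x$, where $D\ge1$. Then for $\kappa\in(0,1]$ and $t>0$,
\begin{equation}\label{eq:score}
\int h_t^{1+\kappa^2}\exp\Big(-\kappa\,\Sigma(t)\,\partial_t\log h_t-\frac{\kappa^2|x|^2}4\Big)d\nu\le\exp\big(D'\kappa^2(1+\Sigma(t))\big),
\end{equation}
where $D'=2\gamma(4D)^{\gamma+1}$ and $\gamma=\alpha/(2-\alpha)$.
\end{theorem}

This is a sub-Gaussian bound on $-\partial_t\log h_t$ at scale $\Sigma(t)^{-1/2}$. We apply it to the diffusion killed at unit rate inside a ball.

\begin{proposition}[Gradual arrival]\label{prop:hazard}
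Let Assumptions~\ref{as:pi}--\ref{as:hol} hold. For $y\in\R^d$ and $R\ge1$, define
\[
F(t)=\E_y\exp\Big(-\int_1^{1+t}\mathbf 1_{\ball_R}(Z_s)\,ds\Big).
\]
For every $\omega\in(0,1)$ there is $C'\le(\Lambda R/\omega)^m$, independent of $y$, such that for all $t>0$,
\[
-F'(t)\le\omega F(t)+\exp\big(C'-\Sigma(t)/C'\big).
\]
\end{proposition}

In \eqref{eq:rev}, only mass that has arrived recently can push the ratio appreciably above one. Mass that has not yet arrived pulls it down. Proposition~\ref{prop:hazard} makes the second effect dominate, unless both are tiny.

\begin{theorem}[The diffusion]\label{thm:diff}
Under Assumptions~\ref{as:pi}--\ref{as:init}, for all $t\ge0$,
\[
\sup_y\frac{\pi_t(y)}{\nu(y)}\le1+\exp\big(C_K-\Sigma(t)/C_K\big).
\]
\end{theorem}

The order of smoothness enters only through the discretization.

\begin{proposition}[Relative discretization error]\label{prop:disc}
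Let Assumptions~\ref{as:pi}--\ref{as:hol} hold, and let $\eta\le\frac12$, $T=N\eta\ge1$ and $R\ge1$. There is an exponent $m$ such that, whenever
\[
\eps_0:=\big(\Lambda RT\log(e/\eta)\big)^m\eta^{(1+\beta)/2}\le1,
\]
every signed density $\mu$ satisfies
\begin{align}
|Q^N\mu-S_T^*\mu|&\le\eps_0\,\|\mu/\nu\|_\infty\,\nu&&\text{on }\ball_R,\label{eq:disc-sup}\\
\|Q^N\mu-S_T^*\mu\|_{L^1}&\le\eps_0\,\|\mu\|_{L^1}&&\text{if $\mu$ is supported in }\ball_R.\label{eq:disc-one}
\end{align}
\end{proposition}

Outside a large ball no comparison is needed, because after finitely many steps LMC has lighter tails than the target. This gives the positive half of the transition.

\begin{theorem}[Convergence up to $4/3$]\label{thm:main}
Let Assumptions~\ref{as:pi}--\ref{as:init} hold with $\alpha<4/3$, and let $\eps\in(0,\frac12]$. There are $m_1,m_2$, depending only on $\alpha$, such that LMC with
\[
T=\big\lceil(\Lambda K\log(e/\eps))^{m_1}\big\rceil,\qquad
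\eta^{-1}=\big\lceil T^{m_2}\eps^{-2/(1+\beta)}\big\rceil,\qquad N=T/\eta
\]
satisfies $\rho_N\le(1+\eps)\nu$ on all of $\R^d$. In particular, $\Rinf{\rho_N}\le\eps$ after
\[
N\le C_K\log^m(e/\eps)\;\eps^{-2/(1+\beta)}
\]
steps. If $\alpha=4/3$, the same conclusion holds for a suitable $\eta$ and some $N\le\eps^{-C_K}$.
\end{theorem}

The negative half holds for the simplest smooth convex potential with these tails.

\begin{theorem}[Failure above $4/3$]\label{thm:fail}
Let $\alpha\in(1,2)$, $f(x)=\jb{x}^\alpha/\alpha+\mathrm{const}$ and $\rho_0=\mathcal N(z,I_d)$. Run LMC with any deterministic step sizes $\eta_1,\dots,\eta_N\in(0,\frac12]$, and let $T=\sum_k\eta_k$. There is $c=c(\alpha,d)$ such that, for $|z|\ge c$,
\[
\Rinf{\rho_N}\ge\frac{|z|^\alpha}{\alpha}-c|z|^{2-\alpha}-c\,\mathbf 1_{\{\alpha\le4/3\}}\log(2+T).
\]
If moreover all step sizes equal a fixed $\eta$, then $\Rinf{\rho_N}\to\infty$ as $N\to\infty$.
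\end{theorem}

Here $\log K=\Rinf{\rho_0}=(1+o(1))|z|^\alpha/\alpha$ as $|z|\to\infty$. For $\alpha>4/3$ we thus have
\[
\Rinf{\rho_N}\ge(1-o(1))\,\Rinf{\rho_0},
\]
uniformly over all these schedules and all $N$. For $1<\alpha\le4/3$, reaching max-divergence $1$ takes a number of steps at least a positive power of $K$. Hence $K$ cannot be replaced by $\log K$ in Theorem~\ref{thm:main}. The last assertion shows that the finite horizon in that theorem is also necessary.

\section{Further Implications}\label{sec:further}
\subsection{Sharpness of the rates}
On the line, $\Sigma$ gives the correct rate for every admissible potential.

\begin{theorem}\label{thm:difflow}
Let $d=1$, and let Assumptions~\ref{as:pi}--\ref{as:hol} hold. For every sufficiently large $z$ there is $c=c(f,z)$ such that the diffusion started at the point $z$ satisfies
\[
\exp\big(-c-c\,\Sigma(t)\big)\le\Rinf{\pi_t}\le\exp\big(c-\Sigma(t)/c\big),\qquad t\ge1.
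\]
In particular, it converges in max-divergence if and only if $\alpha\le4/3$.
\end{theorem}

The exponent in Theorem~\ref{thm:main} cannot be improved even in total variation.

\begin{proposition}\label{prop:eps}
For each $\alpha\in[1,2)$ and $\beta\in(0,1]$ there is a potential on $\R$ satisfying Assumptions~\ref{as:pi}--\ref{as:hol} with the following property. For every $\rho_0\ne\nu$ there is $c>0$ such that, for all small $\eps$ and every constant step size,
\[
\mathrm{TV}(\rho_N,\nu)\le\eps\quad\Longrightarrow\quad N\ge c\,\eps^{-2/(1+\beta)}\log^{-5}(1/\eps).
\]
\end{proposition}

\subsection{Cold starts and one rejection step}
The threshold and the dependence on $K$ both come from a peak that travels into the tails. Neither appears on a ball.

\begin{corollary}\label{cor:ball}
Let Assumptions~\ref{as:pi}--\ref{as:init} hold with any $\alpha\in[1,2)$. For $R\ge1$ and $\eps\in(0,\frac14]$, there are $\eta$ and $N\le(\Lambda R\log(e/\eps))^m\eps^{-2/(1+\beta)}$ such that
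\[
(1-\eps)\nu\le\rho_N\le(1+\eps)\nu\quad\text{on }\ball_R.
\]
For $R=C\log(e/\eps)$, the event $x_N\in\ball_R$ has probability at least $1-2\eps$. The law $\bar\rho$ of $x_N$ given this event satisfies $\Rinf{\bar\rho}\le5\eps$ and $\mathrm{KL}(\bar\rho\,|\,\nu)\le\chi^2(\bar\rho\,|\,\nu)\le26\eps^2$.
\end{corollary}

\section{Applications}\label{sec:examples}
\noindent\textbf{Example 1 (Perturbed power potential).}
Let $f(x)=|x|^\alpha/\alpha+\xi\cos|x|+\mathrm{const}$, with $\alpha\in(1,4/3)$ and $\xi\ge0$ fixed. Then $\beta=\alpha-1$, and $\Lambda$ is polynomial in $d$ for the start $\rho_0=\mathcal N(0,d^{2/\alpha-1}I_d)$. When $\xi=0$, the ratio $\rho_0/\nu$ peaks at $|x|=d^{1/\alpha}$, where Stirling's formula bounds it by $\sqrt{2/\alpha}\,e^{\alpha/(12d)}\le2$. Hence $K\le2e^{2\xi}$ in general. By Theorem~\ref{thm:main}, unmodified LMC reaches max-divergence $\eps$ in $\mathrm{poly}(d)\,\tO(\eps^{-2/\alpha})$ steps. At $\alpha=5/4$ this is $\eps^{-8/5}$, whereas \cite{EH} gives $\eps^{-4}$ in KL-divergence and $\eps^{-8}$ in total variation.

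\medskip
\noindent\textbf{Example 2 (Bayesian logistic regression).}
The negative log-likelihood is convex and nonnegative, with a bounded Lipschitz gradient. With the prior $\exp(-\jb{x})$ we have $\alpha=\beta=1$, and Theorem~\ref{thm:main} gives the rate $\tO(\eps^{-1})$. With the bridge prior $\exp(-\sum_i|x_i|^q)$, $q\in(1,2)$, we have $\alpha=q$ and $\beta=q-1$. The rate $\tO(\eps^{-2/q})$ then holds for unmodified LMC if $q<4/3$, and with the rejection step for all $q$.

\section{Proof of the Time Derivative Inequality}\label{sec:score}
\begin{proof}[Proof of Theorem~\ref{thm:score}]
Fix $t$. For $s\in[0,t]$ put
\[
u=1+t-s,\qquad\lambda=\kappa^2u^{2-2\gamma},\qquad\theta=\int_0^s\sqrt{\lambda(r)}\,dr,\qquad\psi=\frac{|x|^2}{4u}.
\]
Since $\gamma\ge1$, we have $0<\lambda\le1$ and $\lambda'\ge0$. Also $\partial_s\psi=|\nabla\psi|^2$. Write $h=h_s$, $H=\partial_sh$ and $U=H/h$, and define
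\[
\Phi=\lambda(\log h-\psi)-\theta U,\qquad w=he^\Phi,\qquad\Psi(s)=\int w\,d\nu .
\]
As $\Sigma(t)=\int_0^t(1+s)^{1-\gamma}ds$, we have $\theta(t)=\kappa\Sigma(t)$. Thus $\Psi(t)$ is the left side of \eqref{eq:score}.

The functions $h$, $1/h$ and $H$ are bounded on $[0,t]\times\R^d$. For $s>0$, both $h$ and $H$ lie in the domain of $\gen$, are differentiable in $L^2(\nu)$, and solve $\partial_sv=(\gen-V)v$. On their range, $e^\Phi$ and $w$ are smooth functions of $(s,x,h,H)$ with bounded derivatives. This justifies the differentiations and integrations by parts below.

Let $p=\nabla\log h$ and $Y=\nabla\Phi$. Testing the equation for $h$ against $e^\Phi$ gives
\[
\int wU\,d\nu=-\int w\,(Y\cdot p+V)\,d\nu .
\]
Next, $h\,\partial_sU=\partial_sH-UH$. Test the equation for $H$ against $e^\Phi$, test the equation for $h$ against $Ue^\Phi$, and subtract. The terms containing $V$ cancel, leaving
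\[
\int w\,\partial_sU\,d\nu=\int w\,\nabla U\cdot(p-Y)\,d\nu .
\]
By the definition of $\Phi$,
\[
\partial_s\log w=(1+\lambda-\sqrt\lambda)U-\theta\,\partial_sU+\lambda'(\log h-\psi)-\lambda|\nabla\psi|^2,
\qquad-\theta\nabla U=Y-\lambda p+\lambda\nabla\psi .
\]
Combining these four identities,
\begin{multline*}
\Psi'=\int w\Big[\sqrt\lambda\,Y\cdot p+\lambda\nabla\psi\cdot(p-Y)-|Y|^2-\lambda|p|^2-\lambda|\nabla\psi|^2\Big]d\nu\\
+\int w\Big[\lambda'(\log h-\psi)-(1+\lambda-\sqrt\lambda)V\Big]d\nu .
\end{multline*}
The first bracket is nonpositive, because
\[
\sqrt\lambda\,Y\cdot p\le\tfrac12(|Y|^2+\lambda|p|^2),\qquad
\lambda\nabla\psi\cdot(p-Y)\le\tfrac12(|Y|^2+\lambda|p|^2)+\tfrac12(\lambda+\lambda^2)|\nabla\psi|^2 .
\]
The term containing $V$ is nonpositive as well. Since $D|x|^\alpha\le\psi$ whenever $|x|^{2-\alpha}\ge4Du$,
\[
\log h-\psi\le D+D(4Du)^\gamma\le D_1u^\gamma,\qquad D_1=(4D)^{\gamma+1}.
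\]
Hence $\Psi'\le D_1\lambda'u^\gamma\Psi$. Since $\theta(0)=0$, the same bound gives $\log\Psi(0)\le D_1\kappa^2(1+t)^{2-\gamma}$. To finish, note that
\[
\int_0^t\lambda'u^\gamma ds=(2\gamma-2)\kappa^2\Sigma(t),\qquad(1+t)^{2-\gamma}=1+(2-\gamma)\Sigma(t)\le1+\Sigma(t).\qedhere
\]
\end{proof}

\section{Convergence of the Diffusion}
From here on we use the elementary bounds of Lemma~\ref{lem:basic} in the appendix. In this section, fix $y$ and set
\[
V=\mathbf 1_{\ball_R},\qquad h_0=k_1(y,\cdot),\qquad h_t=e^{t(\gen-V)}h_0.
\]
By the Feynman--Kac formula, $F(t)=\int h_t\,d\nu$ and $q(t):=-F'(t)=\int Vh_t\,d\nu$. By Lemma~\ref{lem:basic}(iii), $h_0$ is bounded and
\[
h_t(x)\le k_{1+t}(x,y)\le\sup_{y'}k_1(x,y')\le\exp(C\jb{x}^\alpha).
\]
The last bound does not depend on $y$.

\begin{proof}[Proof of Proposition~\ref{prop:hazard}]
For $\delta\in(0,1)$, the initial datum $\delta+(1-\delta)\delta^{-1}\int_0^\delta h_s\,ds$ satisfies the hypotheses of Theorem~\ref{thm:score} with $D=C$. Its evolution converges to $h_t$ in $L^2(\nu)$ as $\delta\to0$. It suffices to bound $\int Vh_t\,d\nu$ in terms of $\int h_t\,d\nu$ for these data, so we may use \eqref{eq:score}. Since $q\le1$, we may also assume $\Sigma:=\Sigma(t)\ge1$.

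Take a smooth radial cutoff $0\le\chi\le1$ that equals $1$ on $\ball_{R_1}$ and vanishes outside $\ball_{2R_1}$, with $|\gen\chi|\le CR_1^{\alpha-2}$. Choose $R\le R_1\le(\Lambda R/\omega)^m$ so that $|\gen\chi|\le\omega/2$. With $U=\partial_t\log h_t$,
\[
q=\int\chi Vh_t\,d\nu=\int h_t\,\gen\chi\,d\nu-\int\chi h_tU\,d\nu
\le\omega F+\int_{\ball_{2R_1}}h_t\,(-U-\omega/2)_+\,d\nu .
\]
Use $z_+\le e^{\sigma z}/\sigma$ with $\sigma=\kappa\Sigma/(1+\kappa^2)\ge\kappa/2$. By Jensen's inequality and \eqref{eq:score}, the last integral is at most
\[
\frac2\kappa\Big(\int_{\ball_{2R_1}}h_t^{1+\kappa^2}e^{-\kappa\Sigma(U+\omega/2)}d\nu\Big)^{\frac1{1+\kappa^2}}
\le\frac2\kappa\exp\Big(\frac{\kappa^2R_1^2+D'\kappa^2(1+\Sigma)-\kappa\omega\Sigma/2}{1+\kappa^2}\Big).
\]
For $\kappa=\omega/(4D')$, this is at most $(2/\kappa)\exp(R_1^2+1-\kappa\omega\Sigma/8)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diff}]
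Let $r_0=\rho_0/\nu$ and $r_t=S_tr_0=\pi_t/\nu$. Since $r_t\le K$, times up to $1$ need no argument. By Lemma~\ref{lem:basic}(i), we can choose $1\le R\le C$ such that $r_0\le\frac12+KV$. By Lemma~\ref{lem:basic}(iv), $|r_s-1|\le6Ke^{-s/t_R}$ on $\ball_R$.

Duhamel's formula reads $S_th_0=h_t+\int_0^tS_{t-s}(Vh_s)\,ds$. Integrating it against $(r_0-1)\nu$ gives
\begin{align}
r_{t+1}(y)-1&=\int h_t(r_0-1)\,d\nu+\int_0^t\!\!\int Vh_s\,(r_{t-s}-1)\,d\nu\,ds\notag\\
&\le-\tfrac12F(t)+Kq(t)+6K\int_0^tq(s)\,e^{-(t-s)/t_R}ds.\label{eq:renewal}
\end{align}
Apply Proposition~\ref{prop:hazard} with $\omega=1/(26Kt_R)$, and put $\varrho=\exp(C'-\Sigma(t/2)/C')$. On $[t/2,t]$ we have $q\le\omega F+\varrho$, and therefore $(\omega F+\varrho)'\ge-\omega(\omega F+\varrho)$. It follows that
\[
q(s)\le e^{\omega(t-s)}\big(\omega F(t)+\varrho\big),\qquad t/2\le s\le t.
\]
On $[0,t/2]$ we use $\int q\le1$. Since $\omega\le1/(2t_R)$ and $t_R\ge1$, \eqref{eq:renewal} becomes
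\[
r_{t+1}(y)-1\le-\tfrac12F(t)+13Kt_R\big(\omega F(t)+\varrho\big)+6Ke^{-t/(2t_R)}.
\]
The terms containing $F(t)$ cancel, and the rest does not depend on $y$. Concavity of $\Sigma$ gives $t/2\ge\Sigma(t/2)\ge(\Sigma(t+1)-1)/2$, which completes the proof.
\end{proof}

\section{Proof of the Main Theorem}
\subsection{Relative discretization error}
\begin{proof}[Proof of Proposition~\ref{prop:disc}]
Here $\lesssim$ hides factors polynomial in $\Lambda$, $R$, $T$ and $\log(e/\eta)$. Put $\delta=\eta^{(1+\beta)/2}\ge\eta$. By enlarging $m$, we may assume that $\delta$ is smaller than any fixed inverse polynomial in these quantities.

\smallskip\noindent\textbf{Part 1: Truncation.}
Let $\chi$ be a smooth cutoff between $\ball_{R'}$ and $\ball_{2R'}$, where $R'\ge4R$. Replace $f$ by $f(0)+\chi(f-f(0))$, and $\mu$ by $\mu\mathbf 1_{\ball_{R'}}$. Neither process changes before it leaves $\ball_{R'}$. From a starting point in $\ball_{R'/4}$, it leaves by time $T$ with probability at most $\vartheta=\exp(C_T-R'^2/C_T)$, by Lemma~\ref{lem:basic}(ii).

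In \eqref{eq:disc-one}, each term therefore changes by at most $2\vartheta\|\mu\|_{L^1}$. In \eqref{eq:disc-sup}, formula \eqref{eq:rev} shows that $S_T^*\mu/\nu$ changes on $\ball_R$ by at most $2\vartheta\|\mu/\nu\|_\infty$. The LMC transition density is at most $\eta^{-d/2}$, so $Q^N\mu$ changes pointwise by at most
\[
2\eta^{-d/2}\big(\vartheta+\nu(\ball_{R'/4}^c)\big)\|\mu/\nu\|_\infty .
\]
By Lemma~\ref{lem:basic}(i), some $R'\lesssim1$ makes each of these relative errors at most $\eta$.

We may thus assume that $g=\nabla f$ satisfies $|g|\le G$ and $|g(x)-g(y)|\le G|x-y|^\beta$ everywhere, with $1\le G\lesssim1$. The weight $e^{-f}$ is no longer integrable, but it is still invariant.

Let $\|v\|$ denote either $\int|v|\,dx$ or $\sup|v|e^f$, and normalize $\|\mu\|=1$. In both norms $S_t^*$ is a contraction, and $\|v(\cdot+z)\|\le e^{G|z|}\|v\|$. Let $P_u$ be convolution with the density $\varphi_u$ of $\mathcal N(0,2uI_d)$. Until the end of Part 3, all times are at most $2/(dG^2)$. For such times,
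\[
\int(1+|z|/\sqrt u)^5e^{2G|z|}\varphi_u(z)\,dz\lesssim1,\qquad\text{so}\qquad\|\nabla^jP_uv\|\lesssim u^{-j/2}\|v\|\quad(j\le3).
\]

\noindent\textbf{Part 2: A Riemann sum for the diffusion.}
Put $p_s=S_s^*\mu$ and $J_s=gp_s$. Then $\|J_s\|\le G$ and
\begin{equation}\label{eq:duhamel}
p_s=P_s\mu+\int_0^s\dv P_{s-r}J_r\,dr .
\end{equation}
Splitting the integral at $s-r=\eta$ gives $\|p_s(\cdot+z)-p_s\|\lesssim s^{-1/2}(|z|+\sqrt\eta)e^{G|z|}$. Consequently
\[
\|J_s(\cdot+z)-J_s\|\lesssim s^{-1/2}(|z|^\beta+|z|+\sqrt\eta)\,e^{G|z|}.
\]
The derivatives of $\varphi_u$ integrate to zero, so
\begin{equation}\label{eq:Jreg}
\|\nabla^jP_uJ_s\|\lesssim s^{-1/2}u^{-j/2}(u+\eta)^{\beta/2},\qquad j=1,3.
\end{equation}
For $u\le u'\le u+\eta$, use $j=1$ if $u\le\eta$, and $j=3$ with $\partial_uP_u=\Delta P_u$ otherwise. This yields
\begin{equation}\label{eq:Jtime}
\|\dv(P_{u'}-P_u)J_s\|\lesssim\delta\,\big(su(u+\eta)\big)^{-1/2}.
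\end{equation}
For $t\ge\eta$ and $u=t-s$, the integral of the right side over $s\in(0,t)$ is $\lesssim\delta t^{-1/2}$. Subtracting \eqref{eq:duhamel} at two times and using \eqref{eq:Jreg} and \eqref{eq:Jtime}, we get
\[
\|p_{s'}-p_s\|\lesssim\eta/s+\delta s^{-1/2}\lesssim\delta/s,\qquad\eta\le s\le s'\le s+\eta .
\]
With $\underline s=\eta\lfloor s/\eta\rfloor$, this implies $\|J_s-J_{\underline s}\|\lesssim\delta/(s+\eta)$; the case $s<\eta$ is trivial since $\delta\ge\eta$. For $t=n\eta$, write
\[
\dv P_{t-s}J_s-\dv P_{t-\underline s}J_{\underline s}=\dv(P_{t-s}-P_{t-\underline s})J_s+\dv P_{t-\underline s}(J_s-J_{\underline s}).
\]
The first term is bounded by \eqref{eq:Jtime}, and the second has norm $\lesssim\delta(t-s)^{-1/2}(s+\eta)^{-1}$. Integrating in $s$, with $u_k=t-k\eta$,
\begin{equation}\label{eq:riemann}
\Big\|p_t-P_t\mu-\eta\sum_{k<n}\dv P_{u_k}(gp_{k\eta})\Big\|\lesssim\delta t^{-1/2}.
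\end{equation}

\noindent\textbf{Part 3: The same sum for LMC.}
Let $\mu_k=Q^k\mu$. Telescoping gives
\[
\mu_n(y)=P_t\mu(y)+\sum_{k<n}\int\big[\varphi_{u_k}(y-x+\eta g(x))-\varphi_{u_k}(y-x)\big]\mu_k(x)\,dx .
\]
For $u\ge\eta$ and $|v|\le\eta G\le\sqrt\eta$, the operator norm of $\nabla^2\varphi_u(z+v)$ is at most $(u^{-1}+|z|^2u^{-2})e^{G|z|}\varphi_u(z)$. By Taylor's formula, the $k$-th summand is therefore $\eta\dv P_{u_k}(g\mu_k)$ plus a remainder of norm $\lesssim\eta^2\|\mu_k\|/u_k$.

Put $e_k=\|\mu_k-p_{k\eta}\|$, so that $e_0=0$ and $\|\mu_k\|\le1+e_k$. Subtract \eqref{eq:riemann}, and use $\eta^2/u_k\le\eta u_k^{-1/2}$ and $\sum_k\eta^2/u_k\lesssim\eta$. For some $1\le C_0\lesssim1$,
\[
e_n\le C_0\Big(\eta\sum_{0<k<n}u_k^{-1/2}e_k+\delta t^{-1/2}\Big).
\]
Now $\sum_{0<k<n}(k(n-k))^{-1/2}\le4$. By induction, $e_n\le2C_0\delta(n\eta)^{-1/2}$ as long as
\[
n\eta\le t_0:=\min\{1/(dG^2),\,(8C_0)^{-2}\}.
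\]

\noindent\textbf{Part 4: Iteration.}
Divide the $N$ steps into blocks of duration between $t_0/4$ and $t_0$. On each block, the two evolutions differ by at most $\delta'=4C_0\delta t_0^{-1/2}$ in operator norm. As $S_t^*$ is a contraction,
\[
\|Q^N-S_T^*\|\le(1+\delta')^{4T/t_0}-1\lesssim\delta .
\]
The two choices of norm give \eqref{eq:disc-sup} and \eqref{eq:disc-one}.
\end{proof}

\subsection{From a ball to the whole space}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $m_1$ large, Theorem~\ref{thm:diff} and \eqref{eq:Sigma} give $\pi_T\le(1+\eps/2)\nu$.

Suppose $|y|\ge C$. If $|x_{N-1}|\le|y|/4$, then $|x_{N-1}-\eta\nabla f(x_{N-1})|\le|y|/2$. By Assumption~\ref{as:init} and Lemma~\ref{lem:basic}(ii),
\[
\rho_N(y)\le\eta^{-d/2}\Big(\Prob\big(|x_{N-1}|>|y|/4\big)+e^{-|y|^2/(16\eta)}\Big)\le\eta^{-d/2}\exp\big(C_T-|y|^2/C_T\big).
\]
On the other hand, $\nu(y)\ge\exp(-C\jb{y}^\alpha)$ and $\alpha<2$. Hence $\rho_N\le\nu$ outside $\ball_R$ for $R=(\Lambda T\log(e/\eta))^m$.

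Inside $\ball_R$, \eqref{eq:disc-sup} gives $\rho_N\le\pi_T+K\eps_0\nu$. Since $\Lambda K\le T$ and $\log(e/\eta)\le(m_2+4)T$,
\[
K\eps_0\le\big((m_2+4)T\big)^m\,T^{-m_2/2}\eps ,
\]
where $m$ does not depend on $m_2$. For $m_2$ large this is at most $\eps/2$. If $\alpha=4/3$, then $\Sigma(T)=\log(1+T)$, and the same argument applies with $T=\lceil\eps^{-C_K}\rceil$.
\end{proof}

\section{Proofs of the Lower Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Implicit constants depend only on $\alpha$ and $d$, and $|z|$ is large. Put $g(x)=\nabla f(x)=\jb{x}^{\alpha-2}x$ and $\iota=\mathbf 1_{\{\alpha\le4/3\}}$. We have $|\nabla^jf(x)|\lesssim\jb{x}^{\alpha-j}$ for $1\le j\le4$, and
\[
(\alpha-1)\jb{x}^{\alpha-2}I_d\preceq\nabla^2f(x)\preceq\jb{x}^{\alpha-2}I_d .
\]

\noindent\textbf{Part 1: A reference path.}
Define $y_0=z,y_1,\dots,y_N$ on the ray through $z$ by $y_{k-1}=y_k-\eta_kg(y_k)$. With $s_k=|y_k|$ and $\sigma_k=\eta_k\jb{y_k}^{\alpha-2}$, this reads $s_{k-1}=(1-\sigma_k)s_k$. All $\sigma_k$ are small because $s_k\ge|z|$.

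Define a Gaussian chain backwards in time by $X_N=y_N$ and
\[
X_{k-1}=X_k-\eta_kb_k+\sqrt{2\eta_k}\,W_k,\qquad
b_k=g(y_k)+\big(\nabla^2f(y_k)+\iota\jb{y_k}^{\alpha-2}I_d\big)(X_k-y_k).
\]
Then $\E X_k=y_k$. The operator norms $v_k$ of the covariances satisfy $v_N=0$ and
\[
v_{k-1}\le\big(1-(\alpha-1+\iota)\sigma_k\big)^2v_k+4\sigma_ks_k^{2-\alpha}.
\]
We have $2(\alpha-1+\iota)>2-\alpha$; for $\iota=0$, this is exactly the condition $\alpha>4/3$. Thus, for a large constant $c_1$ and all small $\sigma$,
\[
\big(1-(\alpha-1+\iota)\sigma\big)^2+4\sigma/c_1\le(1-\sigma)^{2-\alpha}.
\]
By induction, $v_k\le c_1s_k^{2-\alpha}$. In particular, $X_k$ and $X_{k-1}$ lie within $s_k/2$ of $y_k$, except on an event whose probability decays faster than any power of $s_k$. The derivatives of $f$ of order two to four are bounded, so this event is negligible in the Taylor remainders below. As a first use,
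\begin{equation}\label{eq:mismatch}
\E|b_k-g(X_k)|^2\lesssim s_k^{2\alpha-6}s_k^{4-2\alpha}+\iota s_k^{2\alpha-4}s_k^{2-\alpha}=s_k^{-2}+\iota s_k^{\alpha-2}.
\end{equation}

\noindent\textbf{Part 2: Change of measure.}
Let $q_k(x,y)$ be the transition density of the $k$-th LMC step. Direct computation gives
\begin{align*}
w_k(x,y)&:=\log\frac{\nu(x)q_k(x,y)}{\nu(y)q_k(y,x)}\\
&=\Big[f(y)-f(x)-\tfrac12\big(g(x)+g(y)\big)\cdot(y-x)\Big]+\frac{\eta_k}4\big(|g(y)|^2-|g(x)|^2\big).
\end{align*}
Write $\rho_N(y_N)$ as an integral over paths, and apply Jensen's inequality under the law of $(X_k)$:
\begin{equation}\label{eq:jensen}
\log\frac{\rho_N(y_N)}{\nu(y_N)}\ge\E\log\frac{\rho_0}{\nu}(X_0)+\sum_k\E w_k(X_{k-1},X_k)-\frac14\sum_k\eta_k\E|b_k-g(X_k)|^2 .
\end{equation}
The last sum is the relative entropy of the reference transitions with respect to $q_k(X_k,\cdot)$.

Drop the index $k$ from $\eta_k,s_k,b_k$, and let $\Theta=X_k-X_{k-1}=\eta b-\sqrt{2\eta}\,W_k$. The bracket in $w_k$ is the error of the trapezoidal rule. It equals $-\frac1{12}\nabla^3f(X_k)[\Theta,\Theta,\Theta]$ plus a fourth-order remainder. Since $W_k$ is symmetric and independent of $X_k$, its expectation has absolute value
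\[
\lesssim s^{\alpha-3}(\eta^3s^{3\alpha-3}+\eta^2s^{\alpha-1})+s^{\alpha-4}(\eta^4s^{4\alpha-4}+\eta^2)\lesssim\eta^2s^{4\alpha-6}.
\]
The other term in $w_k$ has expectation
\[
\frac{\eta^2}2\E\big[b\cdot\nabla^2f(X_k)g(X_k)\big]+\mathcal O\big(\eta s^{2\alpha-4}(\eta+\eta^2s^{2\alpha-2})\big)
=\frac{\alpha-1+o(1)}2\,\eta^2s^{3\alpha-4},
\]
where $o(1)\to0$ uniformly as $s\to\infty$. Because $4\alpha-6<3\alpha-4$, we conclude that
\begin{equation}\label{eq:gain}
\E w_k(X_{k-1},X_k)\gtrsim\eta_k^2s_k^{3\alpha-4}.
\end{equation}

\noindent\textbf{Part 3: Summation.}
By convexity of $f$ and the bound on $v_0$, the first term of \eqref{eq:jensen} is at least $|z|^\alpha/\alpha-\mathcal O(|z|^{2-\alpha})$. Since $s_k-s_{k-1}\asymp\eta_ks_k^{\alpha-1}$, \eqref{eq:mismatch} shows that the last sum is $\lesssim1+\iota\log(s_N/s_0)$. Moreover $s_N\le s_0+Ts_N^{\alpha-1}$, so $\log(s_N/s_0)\lesssim\log(2+T)$. Together with \eqref{eq:gain} and the continuity of $\rho_N/\nu$, this proves the first claim.

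For a constant step size, \eqref{eq:gain} sums to $\gtrsim\eta(s_N^{2\alpha-2}-s_0^{2\alpha-2})$. As $N\to\infty$ we have $s_N\to\infty$, and this term outgrows $\log s_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:difflow}]
By Lemma~\ref{lem:basic}(i) and (iii), $\pi_1$ satisfies Assumption~\ref{as:init}. The upper bound therefore follows from Theorem~\ref{thm:diff}. Since $\Rinf{\pi_t}=\log\sup_yk_t(y,z)$ is nonincreasing, it suffices to prove the lower bound for large $t$. Implicit constants may depend on $f$ and $z$.

Take $z\ge1$ so large that $\frac a2x^{\alpha-1}\le f'(x)\le2Mx^{\alpha-1}$ for $x\ge z$. For $y>z$, let $\tau$ be the hitting time of $z$ from $y$, and put $\bar F(s)=\Prob_y(\tau\ge s)$.

\smallskip\noindent\textbf{Part 1: First passage.}
The function $k_s(z,z)=\int k_{s/2}(z,\cdot)^2d\nu$ is nonincreasing in $s$ and at least $1$. The strong Markov property gives $k_s(y,z)=\E_y[k_{s-\tau}(z,z);\tau<s]$. Hence
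\begin{equation}\label{eq:passage}
k_s(y,z)-1\ge\big(k_1(z,z)-1\big)\big(\bar F(s-1)-\bar F(s)\big)-\bar F(s).
\end{equation}
By Cauchy--Schwarz, $k_1(z,z)\ge\Prob_z(Z_{1/2}\ge z/2)^2/\nu([z/2,\infty))$. This tends to infinity with $z$, because the drift is sublinear. Put $\lambda=a^2/16$, and take $z$ so large that
\[
(k_1(z,z)-1)(1-e^{-\lambda/2})\ge2 .
\]

\noindent\textbf{Part 2: Concentration of $\tau$.}
Define
\[
\bar\tau(y)=\int_z^ye^{f(x)}\int_x^\infty e^{-f(x')}dx'\,dx,\qquad v(y)=\int_z^yx^{3-3\alpha}dx .
\]
Then $\gen\bar\tau=-1$ and $e^{-4M}x^{1-\alpha}\le\bar\tau'(x)\le\frac2ax^{1-\alpha}$. By It\^o's formula,
\[
\tau-\bar\tau(y)=\sqrt2\int_0^\tau\bar\tau'(Z_s)\,dB_s .
\]
The quadratic variation is at most $8I/a^2$, where $I=\int_0^\tau Z_s^{2-2\alpha}ds$. With $\kappa=a/4$ we have $\gen e^{\kappa v}\le-\kappa^2x^{2-2\alpha}e^{\kappa v}$ on $[z,\infty)$. Therefore $\E e^{\kappa^2I}\le e^{\kappa v(y)}$, and in particular $\E I\le v(y)/\kappa$. A continuous martingale $\mathcal M$ started at $0$ satisfies $\E e^{\lambda\mathcal M}\le(\E e^{2\lambda^2[\mathcal M]})^{1/2}$. Thus
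\begin{equation}\label{eq:tauconc}
\E(\tau-\bar\tau(y))^2\lesssim v(y),\qquad\E e^{\lambda(\tau-\bar\tau(y))}\le e^{\kappa v(y)/2}.
\end{equation}

\noindent\textbf{Part 3: A time of fast arrival.}
Choose $y$ with $\bar\tau(y)=2t$. Then $y\lesssim t^{1/(2-\alpha)}$, so $v(y)\lesssim1+\Sigma(t)\lesssim t$. By Chebyshev's inequality, there is $t_0=2t-\mathcal O(\sqrt{v(y)})$ with $\bar F(t_0)\ge\frac12$. For large $t$ we have $t_0\ge t$.

Let $n\ge1$ be the first integer with $\bar F(t_0+n)<e^{-\lambda/2}\bar F(t_0+n-1)$. For $0\le j<n$, \eqref{eq:tauconc} gives
\[
\tfrac12e^{-\lambda j/2}\le\bar F(t_0+j)\le\exp\big(\mathcal O(1+v(y))-\lambda j\big).
\]
So $n$ is finite, and $n\lesssim1+v(y)$. By \eqref{eq:passage} and the choice of $z$,
\[
k_{t_0+n}(y,z)-1\ge\bar F(t_0+n-1)\ge\tfrac12e^{-\lambda n/2}\ge\exp\big(-\mathcal O(1+\Sigma(t))\big).
\]
Since $t_0+n\ge t$, monotonicity finishes the proof.
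\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eps}]
Let
\[
\nu(x)\propto e^{-\jb{x}^\alpha/\alpha}\big(1+w(x)\big),\qquad w(x)=\frac1{10}\sum_{j\ge1}j^{-2}\,2^{-j(1+\beta)}\cos(2^jx).
\]
Then $|w|,|w'|\le\frac16$, and $w'$ is $\beta$-H\"older because $\sum j^{-2}<\infty$. Assumptions~\ref{as:tail} and \ref{as:hol} follow. Assumption~\ref{as:pi} holds because $f$ is a bounded perturbation of a convex function.

The function $e^{-\jb{x}^\alpha/\alpha}$ has a rapidly decaying Fourier transform, and $|2^j-2^i|\ge2^{j-1}$ for $i\ne j$. Hence, for some $c_1>0$ and all large $j$,
\[
\int\cos(2^jx)\,d\nu\ge c_1j^{-2}2^{-j(1+\beta)} .
\]
For small $\eps$, $\mathrm{TV}(\rho_N,\nu)\le\eps$ requires $N\ge1$. The noise of the last step then gives $|\int\cos(2^jx)\,d\rho_N|\le e^{-\eta4^j}$. Take the largest $j$ with $c_1j^{-2}2^{-j(1+\beta)}\ge3\eps$. The two integrals differ by at most $2\eps$, so $e^{-\eta4^j}\ge\eps$. That is,
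\[
\eta\le4^{-j}\log(1/\eps)\lesssim\eps^{2/(1+\beta)}\log^5(1/\eps).
\]
Finally, $N\eta$ stays bounded away from zero as $\eps\to0$. Otherwise, along a subsequence, $x_N-x_0\to0$ in probability by Lemma~\ref{lem:basic}(ii), which would force $\rho_0=\nu$.
\end{proof}

\section{Proof of the Corollary}\label{sec:cor}
\begin{proof}[Proof of Corollary~\ref{cor:ball}]
We compare $\rho_k$ with $\nu_k=Q^k\nu$. All radii and times below are polynomial in $\Lambda$, $R$ and $\log(e/\eta)$. We can therefore take $\eta=(\Lambda R\log(e/\eps))^{-m}\eps^{2/(1+\beta)}$ so small that $\eta\le\eps_0\le\eps/2$ in every use of Proposition~\ref{prop:disc}.

Put $\varrho=\eta^{1+d/2}\min\{1,\inf_{\ball_R}\nu\}$. Since $\log K\le C$, there is a polynomial $R_1\ge1$ with $K\nu(\ball_{R_1}^c)\le\varrho/24$. Let
\[
n=\lceil4t_{R_1}/\eta\rceil,\qquad\ell=\lceil\log_2(4/\varrho)\rceil,\qquad N=\ell n+1 .
\]
By Lemma~\ref{lem:basic}(i) and (ii), there is a polynomial $R_2\ge R_1$ with $K\nu_k(\ball_{R_2}^c)\le\varrho/24$ for all $k\le N$. By \eqref{eq:disc-sup}, $\nu_{jn}\le2\nu$ on $\ball_{R_2}$ for $j\le\ell$. Hence $K\nu_{jn}(\ball_{R_1}^c)\le\varrho/8$.

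The difference $\mu_j=\rho_{jn}-\nu_{jn}$ has integral zero, and $|\mu_j|\le K\nu_{jn}$. Its part outside $\ball_{R_1}$ thus has $L^1$-norm at most $\varrho/8$. Its part $\mu_j'$ inside satisfies $|\int\mu_j'|\le\varrho/8$. Applying Lemma~\ref{lem:basic}(iv) and \eqref{eq:disc-one} to $\mu_j'$,
\[
\|\mu_{j+1}\|_{L^1}\le(6e^{-4}+\eps_0)\|\mu_j'\|_{L^1}+\varrho/4\le\tfrac12\|\mu_j\|_{L^1}+\varrho/4 .
\]
Therefore $\|\mu_\ell\|_{L^1}\le\varrho$. One more step gives $|\rho_N-\nu_N|\le\eta^{-d/2}\varrho\le\eta\nu$ on $\ball_R$. There we also have $|\nu_N-\nu|\le\eps_0\nu$ by \eqref{eq:disc-sup}, which proves the first claim.

Now choose $R=C\log(e/\eps)$ with $\nu(\ball_R^c)\le\eps^2$. Then $(1-\eps)^2\le\rho_N(\ball_R)\le1$, so $|\bar\rho/\nu-1|\le5\eps$ on $\ball_R$. Since $\bar\rho$ vanishes outside $\ball_R$, the remaining claims follow.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
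For subquadratic potentials, the tail exponent decides whether LMC converges in max-divergence. Below $4/3$ it does, with an optimal dependence on the accuracy that is set by the smoothness alone. Above $4/3$ it can fail, because the diffusion returns from far away at a predictable time. Rejecting distant outputs removes the obstruction.

Several questions remain. We have not determined the optimal dependence on $d$ and $K$, and the degree of the polynomial in Theorem~\ref{thm:main} grows as $\alpha\uparrow4/3$. At $\alpha=4/3$ we have not identified the exponent of the polynomial rate. Finally, Theorem~\ref{thm:difflow} proves failure above the threshold for every potential only on the line. In higher dimensions we have proved it for one family.

\appendix
\section{Useful Estimates}
\begin{lemma}\label{lem:basic}
Let Assumptions~\ref{as:pi}--\ref{as:hol} hold.
\begin{enumerate}
\item[(i)] We have $|x|/C-C\le f(x)\le C\jb{x}^\alpha$, and hence $\nu(\ball_u^c)\le e^{C-u/C}$. Under Assumption~\ref{as:init}, $\log K\le C$, and $\rho_0\le\nu/2$ outside $\ball_C$.
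\item[(ii)] Let $T\ge1$. Started in $\ball_{u/4}$, the diffusion leaves $\ball_u$ by time $T$ with probability at most $\exp(C_T-u^2/C_T)$. The same holds for LMC within $T/\eta$ steps.
\item[(iii)] $k_1(x,y)\le\exp(C\jb{x}^\alpha-|x-y|^2/8)$.
\item[(iv)] For $R\ge1$, $x\in\ball_R$ and $t>0$, we have $\int|k_t(x,\cdot)-1|\,d\nu\le6e^{-t/t_R}$, where $t_R=CR^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Assumption~\ref{as:tail} implies $x\cdot\nabla f(x)\ge a|x|-a-b$. So the radial derivative of $f$ is at least $a/2$ beyond radius $2+2b/a$, and at least $-C$ inside. Integrating along rays gives both bounds for $f-f(0)$. The normalization $\int e^{-f}=1$ then gives $|f(0)|\le C$. The other claims follow since $\alpha<2$.

(ii) Drive either process by a Brownian motion. Let $X^*$ and $B^*$ be the largest norms of the process and of the Brownian motion up to time $T$. By Young's inequality,
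\[
X^*\le u/4+TM(1+X^*)^{\alpha-1}+\sqrt2B^*\le u/4+X^*/2+C_T+\sqrt2B^* .
\]
Thus $X^*\ge u$ forces $\sqrt2B^*\ge u/4-C_T$. Now use $\Prob(B^*\ge r)\le2d\,e^{-r^2/(2dT)}$.

(iii) Let $X_s=x+s(y-x)+\zeta_s$, where $\zeta$ is $\sqrt2$ times a standard Brownian bridge. Then $dX_s=v_s\,ds+\sqrt2\,dW_s$, where $W$ is a Brownian motion and $v_s=y-x-\zeta_s/(1-s)$. By Girsanov's theorem,
\[
k_1(x,y)\nu(y)=(4\pi)^{-d/2}e^{-|y-x|^2/4}\,\E\exp\Big(\mathcal M-\tfrac12[\mathcal M]-\tfrac12\int_0^1\nabla f(X_s)\cdot v_s\,ds\Big),
\]
with $\mathcal M=-2^{-1/2}\int_0^1\nabla f(X_s)\cdot dW_s$. Since $\E e^{2\mathcal M-2[\mathcal M]}\le1$, Cauchy--Schwarz bounds the expectation by
\[
\Big(\E\exp\int_0^1\big(|\nabla f(X_s)|^2+|\nabla f(X_s)||v_s|\big)ds\Big)^{1/2}.
\]
Put $\Xi=\sup_s|\zeta_s|+\int_0^1|\zeta_s|(1-s)^{-1}ds$. For any absolute constant $c_0>0$, the integral in the exponent is at most
\[
C(\jb{x}+|y-x|+\Xi)^\alpha\le C\jb{x}^\alpha+c_0(|y-x|^2+\Xi^2).
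\]
We have $\Xi^2\le2\sup_s|\zeta_s|^2+4\int_0^1|\zeta_s|^2(1-s)^{-3/2}ds$. Applying Fernique's theorem to each coordinate gives $\log\E e^{c_0\Xi^2}=\mathcal O(d)$ for small $c_0$. Finally, $f(y)\le C\jb{x}^\alpha+c_0|y-x|^2$ by (i). Taking $c_0\le1/12$ proves the claim.

(iv) We may assume $C_{\rm P}\ge1$. For $t\ge1$, the Poincar\'e inequality and (iii) give
\[
\|k_t(x,\cdot)-1\|_{L^2(\nu)}\le e^{D-t/C_{\rm P}},\qquad D=CR^2\ge1 .
\]
The $L^1(\nu)$-norm is also at most $2$. Hence it is at most $2\min\{1,e^{D-t/C_{\rm P}}\}^{1/D}\le6e^{-t/(DC_{\rm P})}$. For $t\le1$, the last expression exceeds $2$.
\end{proof}

\end{document}
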